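\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{An elementary proof of asymptotic efficiency for targeted estimation in capture-recapture designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of You et al.\ (2021) that their targeted maximum likelihood estimator of the capture probability, in a $K$-sample design with no $K$-way log-linear interaction, is asymptotically efficient. The hypotheses and the conclusion are unchanged. The original proof combines a second order Taylor expansion with empirical process theory. We use instead that the odds of being missed are a product of cell probabilities and their reciprocals. Multiplying out this product expresses the empirical plug-in estimator in two ways, once through the targeted fit and once through the true distribution, and the theorem follows by subtraction. No empirical process term arises, and the only probabilistic tool is Chebyshev's inequality. The same calculation identifies the efficient influence curve and gives a finite sample error bound whose constants do not depend on $K$.
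\end{abstract}

\section{Introduction}

When several incomplete lists record members of one population, as disease registers do, their overlaps carry information about the number of members that all the lists have missed. To use this information one needs an identification assumption. A classical choice for $K$ lists is that the $K$-way interaction in the log-linear model vanishes. The missing cell is then a ratio of products of the observed cells \cite{fienberg}. The resulting plug-in estimator breaks down when a cell is empty, and for this reason You et al.\ \cite{you} proposed a targeted maximum likelihood estimator (TMLE) \cite{rubin} built on a smoothed fit. Their Theorem 1 states that this estimator is asymptotically efficient.

Their proof, the only one we know to have been written for this theorem, follows the general analysis of a TMLE, which remains the standard one \cite{wang}. That analysis leaves two errors to be controlled, a second order remainder and an empirical process term. You et al.\ bound the first by differentiating the parameter twice, and the second by a Donsker class argument. For capture-recapture models with covariates, Das, Kennedy and Jewell \cite{das} and Dulce Rubio and Kennedy \cite{dulce} bound the same two errors for one-step estimators. They handle the second by sample splitting, which does not cover a fit computed and evaluated on the same data.

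In this paper we prove the theorem from one algebraic expansion, used twice, with the empirical distribution as the common end point. Several earlier ideas are close to this. You et al.\ remark that their TMLE behaves in large samples like the empirical plug-in estimator, although their proof does not go through that estimator. Van der Laan, Wang and van der Laan \cite{higher} evaluate TMLE remainders at a smoothed version of the empirical distribution. Fisher and Kennedy \cite{fisher} explain influence curve corrections as linear extrapolations, and Kennedy \cite{kennedy} notes that for discrete data the von Mises expansion is an ordinary Taylor expansion. Our lemma \ref{expansion} is such an expansion, obtained from the familiar rule that relative errors add in a product. What we contribute is the short argument that results from combining these observations.

\subsection{Paper outline}
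Section \ref{formulation} fixes the notation. Section \ref{tmle} describes the estimator and the plan of the proof, and section \ref{discussion} compares the proof with the standard one. The formal statements and the complete proof are in sections \ref{apd_expansion} to \ref{apd_theorem} of the appendix. Section \ref{apd_finite} adds a finite sample bound, which the proof does not use.

\section{Statistical formulation of the problem}\label{formulation}

\subsection{The data and their distribution}
The number $K$ of samples is fixed. A capture history is a vector $b\in\{0,1\}^K$, and only histories $b\neq0$ can be seen. The observations $B_1,\ldots,B_n$ are independent with common distribution $P_0$ on the nonzero histories, and $P_n$ is their empirical distribution. All sums and products over $b$ run over $b\neq 0$. We call a distribution $P$ \emph{positive} if $P(b)>0$ for every such $b$, and we write $Pg=\sum_b P(b)g(b)$. The norm $\|\cdot\|$ is Euclidean; since the dimension is finite, any other norm gives the same theorem. We put
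\[
s(b)=(-1)^{b_1+\cdots+b_K},\qquad\text{so that}\qquad \sum_b s(b)=(1-1)^K-1=-1 .
\]

\subsection{Model and target parameter}
If an individual is captured with probability $\psi$, and the observed histories have the positive distribution $P$, then the full-data distribution gives mass $1-\psi$ to $0$ and mass $\psi P(b)$ to $b\neq 0$. Its $K$-way log-linear interaction vanishes exactly when $(1-\psi)\prod_b\{\psi P(b)\}^{s(b)}=1$. For each positive $P$ this equation has the unique solution $\psi=\Psi_I(P)$, where
\begin{equation}\label{psi}
\Psi_I(P)=\frac{1}{1+\prod_b P(b)^{-s(b)}}\in(0,1).
\end{equation}
In particular, the model contains every positive $P$.

\subsection{Influence curve of the target parameter}
For positive $P$ define
\begin{equation}\label{eic}
D^*(P)(b)=\Psi_I(P)\{1-\Psi_I(P)\}\left\{\frac{s(b)}{P(b)}+1\right\}.
\end{equation}
Equations (\ref{psi}) and (\ref{eic}) are equations (7) and (13) of \cite{you}, which are written with $f_I=(-1)^Ks$ and with $D^*_{\Phi_I}$ for $D^*$. Because $1=-\sum_b s(b)$, every distribution $Q$ satisfies
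\begin{equation}\label{mean}
QD^*(P)=\Psi_I(P)\{1-\Psi_I(P)\}\sum_b s(b)\left\{\frac{Q(b)}{P(b)}-1\right\}.
\end{equation}
In particular $PD^*(P)=0$.

As in \cite[section 2.5]{you}, an estimator is \emph{asymptotically efficient} if it is asymptotically linear and its influence curve is the canonical gradient of the parameter. Lemma \ref{gradient} verifies that $D^*(P)$ is this gradient, so that no result of \cite{you} is assumed.

\section{Targeted maximum likelihood estimation}\label{tmle}
The TMLE of \cite{you} starts from a positive estimate of $P_0$. It repeatedly replaces the current estimate $P$ by the maximizer of the likelihood on the path $\{1+\epsilon D^*(P)\}P$, until the empirical mean of $D^*(P)$ is negligible. The final fit is denoted by $P_n^*$, and the estimator is $\Psi_I(P_n^*)$. The theorem of You et al.\ assumes that $P_0$ is positive and that
\begin{equation}\label{hyp}
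P_nD^*(P_n^*)=o_P(n^{-1/2}),\qquad \|P_n^*-P_0\|=o_P(n^{-1/4}).
\end{equation}
We use no other property of $P_n^*$.

The plan is to show that, for $P$ within $o_P(n^{-1/4})$ of $P_0$, the quantity $\Psi_I(P)+P_nD^*(P)$ equals $\Psi_I(P_n)$ up to $o_P(n^{-1/2})$, and so hardly depends on $P$. At $P=P_n^*$ this quantity is the TMLE, apart from a term that is negligible by (\ref{hyp}). At $P=P_0$ it is the true value plus the average of the efficient influence curve. The theorem says that these two agree.

\section{Discussion}\label{discussion}

\subsection{Summary table}
The standard analysis expands $\Psi_I(P_0)$ around $P_n^*$. Besides the remainder of that expansion, it has to bound
\[
E_n=(P_n-P_0)\{D^*(P_n^*)-D^*(P_0)\}.
\]
On a finite sample space one can shorten it by applying the Cauchy-Schwarz inequality to $E_n$. Table \ref{summary} compares our proof with both versions.

\begin{table}[ht]
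\centering\small
\begin{tabular}{@{}p{0.14\textwidth}p{0.26\textwidth}p{0.26\textwidth}p{0.23\textwidth}@{}}
\toprule
Step & Proof in \cite{you} & Shortened version & This paper\\
\midrule
Linear term & Differentiate $\Psi_I$ and match with $D^*$ & As in \cite{you} & Multiply out a product\\
\midrule
Remainder & Compute and bound the second derivative & Bound the second derivative near $P_0$ & Comes from the same line\\
\midrule
Term $E_n$ & Donsker property and $L^2$ convergence & Cauchy-Schwarz and continuity of $D^*$ & Does not arise\\
\midrule
Probability & Empirical process theory & Chebyshev & Chebyshev\\
\bottomrule
\end{tabular}
\caption{Ingredients of the proofs of theorem \ref{main}.}\label{summary}
\end{table}

Our expansion is deterministic and uniform in both distributions, which is why the dependence of $P_n^*$ on the data needs no separate treatment. The argument relies on the sample space being finite, since it evaluates $\Psi_I$ at $P_n$. Empty cells cause no difficulty, because for positive $P_0$ and fixed $K$ the probability that one occurs tends to zero. For the same reason, neither the theorem nor this proof describes the estimator in sparse tables.

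\section{Appendix}
Section \ref{apd_expansion} proves the expansion. From it, section \ref{apd_gradient} reads off the canonical gradient and section \ref{apd_theorem} deduces the theorem. Section \ref{apd_finite} makes the constants explicit. Throughout, the total relative error of $Q$ with respect to a positive $P$ is
\[
t(Q,P)=\sum_b\left|\frac{Q(b)}{P(b)}-1\right| .
\]

\subsection{Expansion of the target parameter}\label{apd_expansion}

\begin{lemma}\label{expansion}
Uniformly over positive distributions $P$ and $Q$, as $t=t(Q,P)\to0$,
\[
\Psi_I(Q)=\Psi_I(P)+QD^*(P)+O(t^2).
\]
\end{lemma}

\begin{proof}
Write $\psi=\Psi_I(P)$, $Q(b)=(1+x_b)P(b)$ and $L=\sum_b s(b)x_b$. By (\ref{psi}), $\prod_bP(b)^{-s(b)}=(1-\psi)/\psi$. Substitute this into (\ref{psi}) for $Q$, and apply $(1+x)^{\pm1}=1\pm x+O(x^2)$, first to each factor and then to the denominator:
\begin{align}
\Psi_I(Q)&=\frac{\psi}{\psi+(1-\psi)\prod_b(1+x_b)^{-s(b)}}\label{exact}\\
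&=\frac{\psi}{1-(1-\psi)L+O(t^2)}=\psi+\psi(1-\psi)L+O(t^2).\nonumber
\end{align}
Since $0<\psi<1$ and $|L|\le t$, the implied constants do not depend on $P$ or $Q$. Finally, $\psi(1-\psi)L=QD^*(P)$ by (\ref{mean}).
\end{proof}

\subsection{Efficient influence curve}\label{apd_gradient}

\begin{lemma}\label{gradient}
At every positive $P$, the canonical gradient of $\Psi_I$ is $D^*(P)$.
\end{lemma}

\begin{proof}
A path through $P$ with score $h$ has the form $P_\epsilon=\{1+\epsilon h+o(\epsilon)\}P$. Lemma \ref{expansion} and $PD^*(P)=0$ give $\Psi_I(P_\epsilon)=\Psi_I(P)+\epsilon P\{hD^*(P)\}+o(\epsilon)$, so $D^*(P)$ is a gradient. It is canonical because it is itself a score, that of the path $\{1+\epsilon D^*(P)\}P$.
\end{proof}

\subsection{Asymptotic efficiency of the targeted estimator}\label{apd_theorem}

\begin{theorem}[{You et al.\ \cite[Theorem 1]{you}}]\label{main}
Let $P_0(b)>0$ for all $b\neq0$. Let $P_n^*$ be the TMLE fit, or any other estimator of $P_0$, and suppose that $P_nD^*(P_n^*)=o_P(n^{-1/2})$ and $\|P_n^*-P_0\|=o_P(n^{-1/4})$. Then
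\[
\Psi_I(P_n^*)-\Psi_I(P_0)=(P_n-P_0)D^*(P_0)+o_P(n^{-1/2}),
\]
and $\Psi_I(P_n^*)$ is asymptotically efficient.
\end{theorem}

\begin{proof}
Each $P_n(b)$ has mean $P_0(b)$ and variance at most $1/n$. By Chebyshev's inequality and the assumed rate, $P_n$, $P_n^*$ and $P_0$ are therefore within $o_P(n^{-1/4})$ of one another. With probability tending to one, all their cells exceed $\min_bP_0(b)/2$. Hence $t(P_n,P_n^*)$ and $t(P_n,P_0)$ are $o_P(n^{-1/4})$, and lemma \ref{expansion} with $Q=P_n$ gives
\begin{align*}
\Psi_I(P_n)&=\Psi_I(P_n^*)+P_nD^*(P_n^*)+o_P(n^{-1/2}),\\
\Psi_I(P_n)&=\Psi_I(P_0)+P_nD^*(P_0)+o_P(n^{-1/2}).
\end{align*}
Subtract, and use $P_nD^*(P_n^*)=o_P(n^{-1/2})$ and $P_0D^*(P_0)=0$. This proves the expansion, and by lemma \ref{gradient} its influence curve is the canonical gradient.
\end{proof}

\subsection{A finite sample bound}\label{apd_finite}

\begin{lemma}\label{explicit}
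For every $K$, if $P$ is positive and $t=t(Q,P)\le1/4$, then $Q$ is positive and
\[
|\Psi_I(Q)-\Psi_I(P)-QD^*(P)|\le t^2 .
\]
\end{lemma}

\begin{proof}
Keep the notation of the proof of lemma \ref{expansion}. Since $|x_b|\le1/4$, $Q$ is positive. Put $y=\prod_b(1+x_b)^{-s(b)}-1$, and expand each factor $(1+x_b)^{-1}$ as a geometric series. Every monomial in the $x_b$ then has coefficient $0$ or $\pm1$, so the terms of degree $j$ have total absolute value at most $t^j$. The linear part of $y$ is $-L$. Therefore
\[
|y|\le\frac{t}{1-t}\le\frac43\,t\le\frac13,\qquad |y+L|\le\frac{t^2}{1-t}\le\frac43\,t^2 .
\]
By (\ref{exact}), $\Psi_I(Q)=\psi/\{1+(1-\psi)y\}$, and so
\[
\Psi_I(Q)-\psi-\psi(1-\psi)L=\psi(1-\psi)\left\{\frac{(1-\psi)y^2}{1+(1-\psi)y}-(y+L)\right\}.
\]
The right side has absolute value at most $\frac14\left(\frac32\cdot\frac{16}{9}+\frac43\right)t^2=t^2$.
\end{proof}

Let $P_0$ and $P_n^*$ be positive. For any sample in which $t(P_n,P_n^*)$ and $t(P_n,P_0)$ are at most $1/4$, the subtraction in the proof of theorem \ref{main} now gives
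\begin{multline*}
\left|\Psi_I(P_n^*)-\Psi_I(P_0)-(P_n-P_0)D^*(P_0)\right|\\
\le |P_nD^*(P_n^*)|+t(P_n,P_n^*)^2+t(P_n,P_0)^2 .
\end{multline*}

\end{document}
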